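\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Mw}{\M_{weighted}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\ini}{\operatorname{in}}

\title{Separating Weighted Graphs Takes Twice the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted graph on $n$ vertices is described by $D=n(n-1)/2$ real numbers. Dym and Gortler showed that $2D+1$ continuous invariants determine every such graph up to isomorphism, and that $D+1$ invariants determine all graphs outside a singular set of smaller dimension. The standard lower bound for both tasks is $D$.

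We show that the factor of two cannot be improved: every continuous separating invariant has at least $2D-O(n\log^2n)$ coordinates. More generally, the singular set of any $m$ continuous invariants has dimension at least $2D-m-O(n\log^2n)$ when $m>D$, while random polynomial invariants attain $2D-m$. This determines the whole trade-off between generic and full separation, up to lower order terms. We obtain corresponding results for graphs of bounded degree and for hypergraphs.

The proof works near a graph whose automorphism group is a large power of $\ZZ/2$. There we prove a Borsuk--Ulam type theorem, using Euler classes in Morava $E$-theory.
\end{abstract}

A function of a graph should not depend on how the vertices are numbered. A common way to build such functions in machine learning is to compute a vector of continuous invariant features and pass it to a general neural network. With a fixed feature map, this scheme can approximate all continuous invariant functions on compact sets exactly when the features \emph{separate}, that is, when non-isomorphic graphs receive different feature vectors. It is therefore natural to ask how many features are needed.

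Dym and Gortler \cite{DG} gave a general upper bound. On a semi-algebraic domain of dimension $D$, almost any $2D+1$ members of a strongly separating family of invariants separate orbits. One of their applications is the set
$$\Mw=\{X\in\RR^{n\times n}\mid X=X^T,\ X_{ii}=0,\ X_{ij}\ge0\}$$
of weighted graphs, on which $S_n$ acts by relabeling the vertices. Here $D=n(n-1)/2$, so they use $n^2-n+1$ invariants. This is twice as many numbers as it takes to write the graph down. They leave the optimal number of invariants as an open question.

The factor of two is not always needed. An unordered list of $n$ real numbers is determined by $n$ continuous invariants, obtained by sorting. An unordered list of $n$ points in the plane is determined by $2n$ continuous invariants, the real and imaginary parts of its complex power sums. One could hope for a similar device for graphs.

\textbf{First goal:} Find the number of continuous invariants needed to separate weighted graphs.

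It is also shown in \cite{DG} that $D+1$ invariants suffice if we give up on a \emph{singular set} of dimension less than $D$. The price is that the singular set may be a hypersurface, and data on or near it is handled badly. An appealing compromise would be to use, say, $1.1D$ invariants and make the singular set very thin.

\textbf{Second goal:} For every $m$ between $D+1$ and $2D+1$, find the smallest possible dimension of the singular set of $m$ continuous invariants.

\subsection{Main results}
We reach both goals up to an error $O(n\log^2n)$, in quantities whose range has order $n^2$. Logarithms are in base two, and the empty set has dimension $-1$.

\begin{theorem}\label{thm:graphs}
Let $n\ge2$ and $D=n(n-1)/2$. Let $\N\subseteq\Mw$ be a semi-algebraic set with $\dim\N<D$. If $f:\Mw\to\RR^m$ is continuous, $S_n$-invariant, and separates orbits on $\Mw\setminus\N$, then
$$m+\dim\N\ \ge\ 2D-120\,n\log^2n .$$
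In particular, separating all weighted graphs takes $n^2-O(n\log^2n)$ continuous invariants.
\end{theorem}

The mapping $f$ need not be polynomial, differentiable or efficiently computable. In the other direction, the random invariants of \cite{DG} satisfy $m+\dim\N\le2D$ for every $D<m\le2D+1$ (Proposition~\ref{prop:upper}). So these invariants are asymptotically optimal along the entire range. For instance, with $1.1D$ invariants the best possible singular set has dimension $(0.9-o(1))D$. Table~\ref{table} lists our results for other domains.

\begin{table}[ht]
\centering
\begin{tabular}{l c c c}
\hline
Domain & dimension $D$ & lower bound on $m+\dim\N$ & attainable\\
\hline\hline
weighted graphs & $\binom n2$ & $2D-120\,n\log^2n$ & $2D$\\
degree at most $\Delta$, fixed $\Delta\ge3$ & $\lfloor n\Delta/2\rfloor$ & $2D-O(\sqrt n\log^2n)$ & $2D$\\
$\ell$-uniform hypergraphs, fixed $\ell\ge3$ & $\binom n\ell$ & $2D-O(n^{\ell-1}\log^2n)$ & $2D$\\
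\hline
\end{tabular}
\caption{The number $m$ of continuous invariants against the dimension of their singular set $\N$. Full separation is the case $\dim\N=-1$.}
\label{table}
\end{table}

The following example shows where the obstruction comes from.

\begin{example}\label{ex:involution}
Take a graph with positive weights whose only nontrivial automorphism swaps the vertices in pairs. A small perturbation of the weights splits into a symmetric part and an antisymmetric part, each of dimension about $D/2$. The antisymmetric part is only defined up to sign. So near this graph, the space of isomorphism classes is the product of a Euclidean space with a cone over a real projective space. Projective spaces need almost twice their dimension in order to embed \cite{Astey,Davis}, which points to a lower bound of about $D/2+2\cdot D/2=3D/2$.
\end{example}

To get from $3D/2$ to $2D$ we must shrink the symmetric part. We use a graph with automorphism group $H=(\ZZ/2)^k$, where $2^k$ has order $n/\log^2n$. Our general result, Theorem~\ref{thm:main}, says that for a suitable class of representations of $H$, every direction which is not fixed by $H$ costs two invariants, up to an explicit error.

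The obstruction in that theorem is a product of $k$ binomial coefficients. This product is usually even, in which case it vanishes in mod $2$ cohomology. We work instead in a cohomology theory where each factor of $2$ costs only $2^{k+1}-1$ degrees, and we use the fact that the product contains few such factors.

\subsection{Related work}
\paragraph{Lower bounds in invariant learning}
Invariance of domain shows that a continuous separating invariant for a finite group needs at least $D$ coordinates; see \cite{Joshi,Amir} and the discussion in \cite{DWTLB}. We know of no better published bound for continuous invariants of weighted graphs. Syed, Nambiar and Siegel \cite{SNS} use a Borsuk--Ulam argument to bound the latent dimension of Deep Sets and Janossy pooling. Hordan, Derksen, Petrache and Dym \cite{HDPD} bound the \emph{degree} of separating polynomials for weighted graphs, rather than their number. Generically separating graph invariants were constructed in \cite{BK,DG}.

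\paragraph{Algebraic lower bounds}
The closest earlier work is by Dufresne and Jeffries \cite{DJ}. For a finite group acting on a $D$-dimensional space over an algebraically closed field, they show that at least $D+r-1$ separating polynomials are needed, where $r$ is the largest codimension of a minimal reflecting subspace. The idea of localizing at a point with a well chosen stabilizer appears there. Their bound does not carry over to real points, even for polynomials. For $n$ unordered points in the plane it exceeds $2n$, while $2n$ real polynomials suffice.

\paragraph{Topological methods}
Non-immersion theorems were used to count measurements in quantum tomography in \cite{HMW,KVW}. Our use of Euler classes in a complex oriented theory follows the work of Astey \cite{Astey} and Davis \cite{Davis} on projective spaces, which corresponds to $k=1$. Our products of spheres are modeled on the mod $2$ study of configuration spaces and regular embeddings \cite{Chisholm,BCCLZ}, where the bounds depend on the distance of the dimension from a power of two. The ring in which we compute is due to Drinfeld \cite{Drinfeld}; its role in topology is developed in \cite{HKR,Strickland}. Lemma~\ref{lem:recursion} is a form of Lubin's isogeny formula \cite{Lubin}, and its initial forms give the classical recursion for the invariants of M\`ui \cite{Mui}.

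\textbf{Paper organization.}
Section~\ref{sec:main} contains the background, the general theorem and its proof. Section~\ref{sec:applications} applies the theorem to the domains in Table~\ref{table}. Section~\ref{sec:generic} gives the matching upper bound. Two background propositions are proved in the appendix.

\section{Definitions and main theorem}\label{sec:main}
\subsection{Notation}
An invariant mapping $f$ \emph{separates orbits on} a set $\mathcal U$ if any $X,Y\in\mathcal U$ with $f(X)=f(Y)$ lie in the same orbit. Representations are orthogonal or unitary. We write $S(V)$ for the unit sphere of $V$, and $V^H$ for the subspace fixed by $H$. For a character $\chi$ with values $\pm1$, we denote by $\CC_\chi$ the complex line on which the group acts through $\chi$.

The $2$-adic valuation is denoted by $v_2$. For $p\ge1$ we set
$$\beta(p,j)=\binom{p+j-1}{j},\qquad\text{so that}\qquad(1-z)^{-p}=\sum_{j\ge0}\beta(p,j)z^j .$$
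By Kummer's theorem, $v_2(\beta(p,j))$ is the number of carries in the binary addition of $p-1$ and $j$. In particular it is at most $\log(p+j)$.

\subsection{Mathematical background}
\paragraph{Euler classes}
Let $\Gamma=(\ZZ/2)^r$, and let $\chi_1,\ldots,\chi_r$ be a basis of its characters. Let $E$ be Morava $E$-theory for the Honda formal group of height $r$ over $\FF_2$. We use the following standard facts about it; see \cite{HKR,Strickland}.
\begin{enumerate}
\item $E$ is a multiplicative, complex oriented, $2$-periodic cohomology theory. Its coefficients vanish in odd degrees, and $E^0=\ZZ_2[[\theta_1,\ldots,\theta_{r-1}]]$. Complex vector bundles have Thom isomorphisms and Euler classes, which we place in degree zero. Euler classes multiply under direct sums, and vanish for bundles with a nowhere zero section.
\item For line bundles, $e(L\otimes L')=F(e(L),e(L'))$, where $F$ is a formal group law over $E^0$. The series $[2](T)=F(T,T)$ is a unit times a monic polynomial $\Phi(T)$ of degree $2^r$. The lower coefficients of $\Phi$ generate the maximal ideal of $E^0$.
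\item $E^*(B\Gamma)$ vanishes in odd degrees. Writing $x_\chi=e(\CC_\chi)$ and $x_i=x_{\chi_i}$, we have
$$R:=E^0(B\Gamma)=E^0[x_1,\ldots,x_r]/(\Phi(x_1),\ldots,\Phi(x_r)).$$
\end{enumerate}
Let $\mathfrak j\subseteq R$ be the ideal generated by the coefficients of $\Phi(T)-\prod_\chi(T-x_\chi)$, where the product is over all characters. Define
$$A=R/\mathfrak j,\qquad\delta=\prod_{\chi\ne1}x_\chi .$$
We use the same symbols for elements of $R$ and their images in $A$.

\paragraph{Initial forms}
Let $\mathfrak m$ be the maximal ideal of $A$. The \emph{order} $\ord(a)$ of a nonzero $a\in A$ is the largest $i$ with $a\in\mathfrak m^i$. Its \emph{initial form} $\ini(a)$ is its class in the degree $i$ part of $\gr A=\bigoplus_i\mathfrak m^i/\mathfrak m^{i+1}$. The next proposition is essentially due to Drinfeld \cite{Drinfeld}. We include a proof in the appendix.

\begin{proposition}\label{prop:ring}
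$A$ is a regular local ring of dimension $r$, and $\gr A=\FF_2[\xi_1,\ldots,\xi_r]$ with $\xi_i=\ini(x_i)$. If $\chi=\prod_{i\in I}\chi_i\neq1$ then $\ini(x_\chi)=\sum_{i\in I}\xi_i$. Moreover $\ord(2)=\ord(\delta)=2^r-1$, and $\delta\mathfrak j=0$ in $R$.
\end{proposition}

In particular $\ord$ is additive on products, $A$ has unique factorization, and any $r$ elements generating an $\mathfrak m$-primary ideal form a regular sequence.

We also use two facts about regular sequences. First, if the initial forms of some elements of $A$ are a regular sequence in $\gr A$, then they generate the ideal of initial forms of the ideal generated by those elements \cite{VV}. Second, for a regular sequence $z_1,z_2,\ldots$ in a Noetherian local ring, or a homogeneous one in a polynomial ring, one can cancel:
\begin{equation}\label{eq:cancel}
Q\prod_iz_i^{b_i}\in\big(z_1^{a_1+b_1},z_2^{a_2+b_2},\ldots\big)\quad\Longrightarrow\quad Q\in\big(z_1^{a_1},z_2^{a_2},\ldots\big).
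\end{equation}

All the algebraic topology we need is contained in the following criterion, which is also proved in the appendix.

\begin{proposition}\label{prop:BU}
Let $V_1,\ldots,V_r$ and $U$ be complex representations of $\Gamma$, such that $e(V_1),\ldots,e(V_r)$ is a regular sequence in $A$. If there is a continuous equivariant mapping $S(V_1)\times\cdots\times S(V_r)\to U\setminus\{0\}$, then
$$\delta^{r-1}e(U)\in\big(e(V_1),\ldots,e(V_r)\big)\quad\text{in }A.$$
\end{proposition}

\subsection{Main Theorem}
\begin{definition}
Let $H=(\ZZ/2)^k$, with a basis of characters $\chi_1,\ldots,\chi_k$. The \emph{level} of a nontrivial character $\prod_{i\in I}\chi_i$ is $\max I$. There are $\omega_i=2^{i-1}$ characters of level $i$. A real representation of $H$ is \emph{balanced} if characters of equal level occur in it with equal multiplicity.
\end{definition}

\begin{theorem}\label{thm:main}
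Let $k\ge1$, and let $V$ be a balanced representation of $H=(\ZZ/2)^k$ of dimension $D\ge2$. Set $q=2^k$ and $L=\lceil\log D\rceil$, and assume that every nontrivial character has multiplicity at least $128\,qk^2L$. Let $\N\subseteq V$ be semi-algebraic with $\dim\N<D$. If $f:V\to\RR^m$ is continuous, $H$-invariant, and separates orbits on $V\setminus\N$, then
\begin{equation}\label{eq:main}
m+\dim\N\ \ge\ 2D-\dim V^H-320\,qk^3L .
\end{equation}
\end{theorem}

The term $\dim V^H$ is necessary. Linear coordinates on $V^H$, together with the invariants of \cite{DG} on its orthogonal complement, give $2D-\dim V^H+1$ separating invariants.

We prepare for the proof with three lemmas. Readers who want to see the applications first can continue with Subsection~\ref{sub:using}.

From now on $\Gamma=H\times\ZZ/2$, so that $r=k+1$ and $\ord(2)=\ord(\delta)=2q-1$. The extra factor will exchange the two points that $f$ has to separate. Let $\tau$ be its nontrivial character, and define the following elements of $A$ for $1\le i\le k$:
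$$t=t_0=x_\tau,\qquad c_i=\prod_{\chi\text{ of level }i}x_\chi,\qquad y_i=\prod_{\chi\text{ of level }i}x_{\chi\tau},\qquad t_i=t_{i-1}y_i .$$
The first lemma removes the formal group law from the computation.

\begin{lemma}\label{lem:recursion}
The element $z_i:=t_{i-1}-y_i$ is a unit multiple of $c_i$. The initial forms of $t,z_1,\ldots,z_k$ are a regular sequence in $\gr A$, of degrees $1,\omega_1,\ldots,\omega_k$.
\end{lemma}
\begin{proof}
Fix $\chi$ of level $i$. As $\psi$ runs over the group generated by $\chi_1,\ldots,\chi_{i-1}$, we have $t_{i-1}=\prod_\psi x_{\psi\tau}$ and $y_i=\prod_\psi x_{\psi\chi\tau}$. Since $x_{\psi\chi\tau}=F(x_{\psi\tau},x_\chi)\equiv x_{\psi\tau}$ modulo $x_\chi$, the element $x_\chi$ divides $z_i$. The $x_\chi$ have distinct linear initial forms over $\FF_2$, so they are pairwise non-associate primes. Hence $c_i$ divides $z_i$.

Both $\ini(t_{i-1})$ and $\ini(y_i)$ have degree $\omega_i$. They are different, because only the first is divisible by $\ini(t)$. Thus $\ord(z_i)=\omega_i=\ord(c_i)$, and the quotient is a unit.

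Finally, $\ini(z_i)=\ini(c_i)$ is a polynomial in $\xi_1,\ldots,\xi_i$ which is monic in $\xi_i$, and $\ini(t)$ is the remaining variable. Such a triangular system is a regular sequence.
\end{proof}

The second lemma says that a single coefficient of least $2$-adic valuation keeps an element out of an ideal. In its statement we write $z_0=t$ and $\omega_0=1$.

\begin{lemma}\label{lem:leading}
Let $P=\sum_j\gamma_jz_0^{j_0}\cdots z_k^{j_k}$ have integer coefficients and be homogeneous for the weights $\omega_i$. Let $a_0,\ldots,a_k$ be positive integers. Suppose that among the exponents with $j_i<a_i$ for all $i$, the valuation $v_2(\gamma_j)$ attains a finite minimum at a unique exponent $J$. If $Q\in A$ is nonzero and
$$\ord(Q\gamma_J)<\omega_i(a_i-J_i)\quad\text{for all }i,$$
then $QP\notin(z_0^{a_0},\ldots,z_k^{a_k})$.
\end{lemma}
\begin{proof}
We may delete the terms of $P$ with some $j_i\ge a_i$, as they lie in the ideal. Of the remaining terms, the one with exponent $J$ has strictly the smallest order. So, with $\zeta_i=\ini(z_i)$,
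$$\ini(QP)=\ini(Q\gamma_J)\prod_i\zeta_i^{J_i}.$$
If $QP$ were in the ideal, this form would lie in $(\zeta_0^{a_0},\ldots,\zeta_k^{a_k})$. By \eqref{eq:cancel}, $\ini(Q\gamma_J)$ would lie in the ideal generated by the $\zeta_i^{a_i-J_i}$. But it is nonzero, and its degree is smaller than that of every generator.
\end{proof}

The third lemma will supply such a coefficient.

\begin{lemma}\label{lem:binomial}
Let $\rho\ge2$ be a power of two, $p$ a positive odd multiple of $\rho$, and $J$ a positive multiple of $\rho$. If $|p'-p|<\rho/2$ and $|j-J|<\rho/2$, then
$$v_2(\beta(p',j))\ge v_2(\beta(p,J)).$$
The inequality is strict if $p'=p$ and $j\ne J$.
\end{lemma}
\begin{proof}
Set $\sigma=\rho/2$, $a=p/\sigma$ and $b=J/\sigma$. Then $v_2(a)=1$ and $b$ is even. Divide $p'-1$ and $j$ by $\sigma$ with remainder. The quotients are $a'\in\{a-1,a\}$ and $b'\in\{b-1,b\}$. An incoming carry never removes a later carry. Therefore $v_2(\beta(p',j))$ is at least $v_2\binom{a'+b'}{b'}$ plus the number of carries in the sum of the two remainders.

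With $B=\binom{a+b-1}{b}$, the four possible values of $\binom{a'+b'}{b'}$ are
$$B,\qquad\frac{a+b}{a}B,\qquad\frac baB,\qquad\frac b{a+b-1}B,$$
and each has valuation at least $v_2(B)$. For $(p',j)=(p,J)$ the remainders are $\sigma-1$ and $0$. They produce no carry, so $v_2(\beta(p,J))=v_2(B)$. For $p'=p$ and $j\ne J$ the remainders are $\sigma-1$ and a nonzero number, and they produce at least one carry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $s=\dim\N$ and $D_0=\dim V^H$.

\emph{Step 1: parameters.}
Let $w$ be the least power of two with $w\ge4qkL$, and $\rho$ the least power of two with $\rho\ge2kw$. Then $\rho<32qk^2L$, so it is enough to prove
\begin{equation}\label{eq:goal}
m+s\ge2D-D_0-10k\rho .
\end{equation}
For $1\le i\le k$ put $\rho_i=\rho/\omega_i$, and let $d_i$ be half the multiplicity of the characters of level $i$, rounded down. By assumption $d_i\ge2\rho\ge2\rho_i$. For a vector $j=(j_1,\ldots,j_k)$ we write $|j|=\sum_{i=1}^k\omega_ij_i$. Then
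\begin{equation}\label{eq:d}
D-D_0-(q-1)\le2|d|\le D .
\end{equation}

The action on $V$ is faithful and $s<D$, so $f$ is injective on some open ball. By invariance of domain $m\ge D$. This gives \eqref{eq:goal} when $s\ge2|d|-4k\rho$. In the remaining case we can choose integers $b_i$ with
$$0\le b_i\le d_i-2\rho_i,\qquad s<2|b|\le s+q,$$
by starting from zero and increasing one $b_i$ at a time.

Let $J_i$ be the largest multiple of $\rho_i$ that is at most $d_i-b_i-\rho_i$, and put $a_i=J_i+w/\omega_i$. Then
$$J_i\ge\rho_i,\qquad J_i>d_i-b_i-2\rho_i,\qquad a_i+b_i\le d_i .$$
Given integers $K_1,\ldots,K_k$, define
\begin{equation}\label{eq:p}
p_i(j)=K_i+\sum_{l>i}2^{l-i-1}(K_l+j_l).
\end{equation}
We choose $K_k,K_{k-1},\ldots,K_1$ in this order, with $d_i-2\rho_i<K_i\le d_i$, so that each $p_i(J)$ is an odd multiple of $\rho_i$. Finally, set
$$K_0=\lfloor D_0/2\rfloor,\qquad\kappa=K_0+|K|,\qquad M=\kappa+|J|-w>0 .$$

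We will show that $m>2M$. This implies \eqref{eq:goal}, since by \eqref{eq:d} and $3q+2w\le2k\rho$,
$$2M\ge(D_0-1)+4|d|-(s+q)-8k\rho-2w\ge2D-D_0-s-10k\rho .$$
So assume that $m\le2M$. Adding zero coordinates, we regard $f$ as a mapping into $\CC^M$.

\emph{Step 2: an equivariant mapping with no zeros.}
Consider the complex representations of $H$
$$V_i=\bigoplus_{\chi\text{ of level }i}\CC_\chi^{a_i+b_i},\qquad V'=\CC^{K_0}\oplus\bigoplus_{i=1}^k\ \bigoplus_{\chi\text{ of level }i}\CC_\chi^{K_i},\qquad W=\bigoplus_{i=1}^k\ \bigoplus_{\chi\text{ of level }i}\CC_\chi^{b_i}.$$
As real representations, $V_1\oplus\cdots\oplus V_k$ and $V'$ can each be identified with a subrepresentation of $V$. In this way $Y=S(V_1)\times\cdots\times S(V_k)$ is a compact semi-algebraic subset of $V$. Given $h\ne1$ in $H$, let $i$ be the least index with $\chi_i(h)=-1$. Then $h$ acts on $V_i$ as $-1$. Hence
\begin{equation}\label{eq:free}
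\|hu-u\|\ge2\quad\text{for all }u\in Y,\ h\ne1 .
\end{equation}

We use $W$ to stay away from the singular set. Let $\mathcal P$ be the real vector space of $H$-equivariant polynomial mappings $V\to W$ of degree less than $q$. For $u\in Y$, evaluation at $u$ maps $\mathcal P$ onto $W$. Indeed, by \eqref{eq:free} we can interpolate any values on the $q$ points of the orbit of $u$, and then average over $H$. The closure $\overline\N$ has dimension $s$, so the semi-algebraic set
$$\{(u,\varphi)\in(Y\cap\overline\N)\times\mathcal P\mid\varphi(u)=0\}$$
is empty or has dimension at most $s+\dim\mathcal P-2|b|<\dim\mathcal P$. Its projection to $\mathcal P$ is therefore not onto. We fix $\varphi\in\mathcal P$ with no zero on $Y\cap\overline\N$.

The compact set $Y\cap\varphi^{-1}(0)$ is disjoint from $\overline\N$. Choose $0<\epsilon<1$ smaller than the distance between these two sets, and define
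$$\Psi:Y\times S(V')\to W\oplus\CC^M,\qquad\Psi(u,v)=\big(\varphi(u),\ f(u+\epsilon v)-f(u-\epsilon v)\big).$$
If $\varphi(u)=0$, then the two points $u\pm\epsilon v$ lie outside $\N$. They are distinct, and by \eqref{eq:free} no $h\neq1$ takes one to the other. Thus $f$ separates them, and $\Psi$ has no zeros.

Let the last factor of $\Gamma$ act trivially on the $V_i$ and on $W$, and by $-1$ on $V'$ and on $\CC^M$. Then $\Psi$ is $\Gamma$-equivariant. The relevant Euler classes are
$$e(V_i)=c_i^{a_i+b_i},\qquad e(V')=t^{K_0}\prod_{i=1}^ky_i^{K_i}=:\eta,\qquad e(W\oplus\CC^M_\tau)=t^M\prod_{i=1}^kc_i^{b_i}.$$
By Lemma~\ref{lem:recursion} we may replace each $c_i$ with $z_i$. Modulo $z_1,\ldots,z_k$ we have $y_i\equiv t_{i-1}\equiv t^{\omega_i}$, and so $\eta\equiv t^\kappa$. The ideal $(z_1,\ldots,z_k,\eta)$ is therefore $\mathfrak m$-primary, and Proposition~\ref{prop:BU} applies. After canceling $\prod z_i^{b_i}$ by \eqref{eq:cancel} in $A/(\eta)$, we obtain
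\begin{equation}\label{eq:member}
\delta^kt^M\in(z_1^{a_1},\ldots,z_k^{a_k},\eta).
\end{equation}

\emph{Step 3: inverting $\eta$.}
The recursion $y_i=t_{i-1}-z_i$, $t_i=t_{i-1}y_i$ expresses $\eta$ as an integer polynomial in $t,z_1,\ldots,z_k$, homogeneous of weight $\kappa$. For the moment we treat $t$ and the $z_i$ as formal variables, and work in $\ZZ[t^{\pm1}][[z_1,\ldots,z_k]]$. All $t_i$ and $y_i$ are units of this ring, and for every $g\ge0$,
$$t_i^{-g}y_i^{-K_i}=t_{i-1}^{-g}(t_{i-1}-z_i)^{-(g+K_i)}=\sum_{j_i\ge0}\beta(g+K_i,j_i)\,z_i^{j_i}\,t_{i-1}^{-(2g+K_i+j_i)}.$$
Apply this for $i=k,k-1,\ldots,1$, starting with $g=0$. At stage $i$ the value of $g+K_i$ is the number $p_i(j)$ from \eqref{eq:p}. We get
$$\eta^{-1}=\sum_j\gamma_j\,z^j\,t^{-\kappa-|j|},\qquad\gamma_j=\prod_{i=1}^k\beta(p_i(j),j_i).$$
Let $\Sigma=\sum\gamma_jz^jt^{|a|-|j|}$, summed over those $j$ with $j_i<a_i$ for all $i$. This is a polynomial, and $\Sigma\eta\equiv t^{\kappa+|a|}$ modulo $(z_1^{a_1},\ldots,z_k^{a_k})$ in $\ZZ[t,z_1,\ldots,z_k]$. The congruence therefore holds in $A$ as well. Multiplying \eqref{eq:member} by $\Sigma$ gives
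\begin{equation}\label{eq:member2}
\delta^k\cdot t^M\Sigma\in(t^{\kappa+|a|},z_1^{a_1},\ldots,z_k^{a_k}).
\end{equation}

\emph{Step 4: the contradiction.}
We apply Lemma~\ref{lem:leading} to $P=t^M\Sigma$ and $Q=\delta^k$. The term of $P$ with index $j$ has $t$-exponent $M+|a|-|j|$. This is less than $\kappa+|a|$ exactly when $|j|>|J|-w$. So the indices that we need to compare are those for which the numbers $\Delta_i=\omega_i(j_i-J_i)$ satisfy
$$\Delta_i<w\ \text{ for all }i,\qquad\sum_{i=1}^k\Delta_i>-w .$$
For such $j$, the sum of any subset of the $\Delta_i$ has absolute value less than $kw\le\rho/2$. By \eqref{eq:p},
$$j_i-J_i=\frac{\Delta_i}{\omega_i},\qquad p_i(j)-p_i(J)=\frac1{2\omega_i}\sum_{l>i}\Delta_l,$$
and both have absolute value less than $\rho_i/2$.

By Lemma~\ref{lem:binomial}, each factor of $\gamma_j$ has valuation at least that of the corresponding factor of $\gamma_J$. If $j\ne J$, let $i$ be the largest index with $j_i\ne J_i$. Then $p_i(j)=p_i(J)$, and the inequality for the $i$-th factor is strict. Hence $J$ is the unique minimizer.

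Next, $p_i(J)+J_i\le|K|+|J|\le D$, so $v_2(\gamma_J)\le kL$. It follows that
$$\ord(\delta^k\gamma_J)\le(2q-1)(k+kL)<w .$$
On the other hand $\omega_i(a_i-J_i)=w$ for $1\le i\le k$, and the corresponding gap for $t$ is
$$(\kappa+|a|)-(M+|a|-|J|)=w.$$
Lemma~\ref{lem:leading} now contradicts \eqref{eq:member2}. Thus $m>2M$.
\end{proof}

\subsection{Using the main theorem}\label{sub:using}
To apply Theorem~\ref{thm:main} to a larger group, it is enough to find one point with a suitable stabilizer.

\begin{cor}\label{cor:local}
Let a finite group $G$ act orthogonally on a Euclidean space, let $\M$ be a $G$-stable subset, and let $X\in\M$. Let $V$ be a linear subspace which is stable under the stabilizer $G_X$, such that $X+v\in\M$ for all small $v\in V$. Assume that the image of $G_X$ in $O(V)$ is a group $H\cong(\ZZ/2)^k$, and that $V$ satisfies the assumptions of Theorem~\ref{thm:main}.

Let $\N\subseteq\M$ be semi-algebraic with $\dim\N<\dim V$. Then \eqref{eq:main} holds, with $D=\dim V$, for every continuous $G$-invariant $f:\M\to\RR^m$ which separates orbits on $\M\setminus\N$.
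\end{cor}
\begin{proof}
Let $\iota(v)=X+\epsilon v/\sqrt{1+\|v\|^2}$. Take $\epsilon>0$ so small that $\iota(V)\subseteq\M$, and that $\|gX-X\|>2\epsilon$ for all $g\notin G_X$. The mapping $\iota$ is injective, semi-algebraic and $G_X$-equivariant. Two points of its image which are related by $G$ are related by $G_X$. So $f\circ\iota$ is $H$-invariant and separates $H$-orbits outside $\iota^{-1}(\N)$, a set of dimension at most $\dim\N$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Lower bounds for graphs}\label{sec:applications}
We now construct the required symmetric points in each of the domains of Table~\ref{table}.

\subsection{Weighted graphs}
We state the construction for $\ell$-uniform hypergraphs, since it is the same for all $\ell\ge2$. Let $V$ be the space of real weights on the $\ell$-element subsets of $\{1,\ldots,n\}$, which we call edges.

\begin{lemma}\label{lem:symmetric}
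Let $\ell\ge2$, $q=2^k\ge2$ and $\lambda=\lfloor n/q\rfloor\ge\ell$. There is a subgroup $H\cong(\ZZ/2)^k$ of $S_n$ with the following properties.
\begin{enumerate}
\item $V$ is balanced, and every character has multiplicity at least $q^{\ell-1}\binom\lambda\ell$.
\item $\dim V^H\le(\lambda+k)n^{\ell-1}$.
\item $H$ is the stabilizer in $S_n$ of a point $X\in V$ with positive coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_i\le H$ be the common kernel of $\chi_1,\ldots,\chi_i$, which has index $2^i$. Write $n=\lambda q+\sum_{i\in I}2^i$ with $I\subseteq\{0,\ldots,k-1\}$. We identify the vertex set with the disjoint union of $\lambda$ copies of $H$, which we call the regular orbits, and one copy of $H/H_i$ for each $i\in I$.

(1) Let $\chi$ have level $i$. Consider the automorphism of the character group which sends $\chi_i$ to $\chi$ and fixes the other basis characters. Its dual automorphism of $H$ preserves every $H_j$. Twisting the action by it therefore gives an isomorphic $H$-set of vertices, and so an isomorphic representation $V$. Hence $\chi$ and $\chi_i$ have the same multiplicity. The edges which meet $\ell$ different regular orbits form $q^{\ell-1}\binom\lambda\ell$ free orbits, and each free orbit contributes every character once.

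(2) The dimension of $V^H$ is the number of edge orbits. There are at most $\lambda+k$ vertex orbits, and each vertex lies in at most $n^{\ell-1}$ edges.

(3) Let $X$ be constant on edge orbits, with different positive values on different orbits. Then $H$ fixes $X$. Conversely, let $\pi\in S_n$ fix $X$, so that $\pi$ keeps each edge within its $H$-orbit.

Let $o(v)$ be the standard basis vector indexed by the orbit of the vertex $v$. The sum of $o(\pi v)-o(v)$ over the vertices of any edge is zero. Comparing edges which differ in one vertex shows that $o(\pi v)-o(v)$ does not depend on $v$, and hence is zero. So $\pi$ preserves every vertex orbit.

Choose $v_1,\ldots,v_\ell$ in different regular orbits. After composing $\pi$ with an element of $H$, we may assume that it fixes the edge $\{v_1,\ldots,v_\ell\}$, and hence each $v_i$. Given any other vertex $v$, form an edge from $v$ and $\ell-1$ of the $v_i$ which lie outside the orbit of $v$. On the vertices of this edge, $\pi$ agrees with some $h\in H$. This $h$ fixes a point of a regular orbit, so $h=1$ and $\pi v=v$.
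\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
If $n<100\log^2n$, the claimed bound is less than $-1$ and there is nothing to prove. Otherwise there is a power of two $q=2^k\ge2$ with
\begin{equation}\label{eq:q}
\frac n{100\log^2n}<q\le\frac n{50\log^2n}.
\end{equation}
We apply Lemma~\ref{lem:symmetric} with $\ell=2$. Here $k\le\log n$, $L\le2\log n$ and $\lambda-1\ge n/(2q)$. Every multiplicity is at least
$$q\binom\lambda2\ge\frac{n^2}{8q}\ge6n\log^2n\ge128\,qk^2L .$$
Thus Corollary~\ref{cor:local} applies. The two error terms satisfy
$$\dim V^H\le n(100\log^2n+\log n),\qquad320\,qk^3L\le13\,n\log^2n,$$
and their sum is less than $120\,n\log^2n$.
\end{proof}

The weights of $X$ can be taken in any open interval of positive numbers. So restricting all weights to a range such as $[0,1]$ does not reduce the bound.

\subsection{Hypergraphs}
\begin{proposition}
Fix $\ell\ge3$. Let $\M$ be the set of $\ell$-uniform hypergraphs on $n$ vertices with nonnegative weights, and let $D=\binom n\ell$. If a continuous $S_n$-invariant $f:\M\to\RR^m$ separates orbits outside a semi-algebraic set $\N$ with $\dim\N<D$, then
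$$m+\dim\N\ge2D-O(n^{\ell-1}\log^2n).$$
\end{proposition}
\begin{proof}
We may assume that $n$ is large. Choose $q$ as in \eqref{eq:q} and apply Lemma~\ref{lem:symmetric}. The multiplicities are at least a positive constant times $n^\ell/q\geq n^{\ell-1}$, while $qk^3L=O(n\log^2n)$. So Corollary~\ref{cor:local} applies, with $\dim V^H=O(n^{\ell-1}\log^2n)$.
\end{proof}

\subsection{Graphs of bounded degree}
A central point of \cite{DG} is that the number of invariants depends on the dimension of the data, and not on that of the ambient space. Graphs of bounded degree are one of their examples. The factor of two is needed here too.

\begin{proposition}
Fix $\Delta\ge3$, and let $n>\Delta$. Let $\M\subseteq\Mw$ consist of the graphs in which every vertex meets at most $\Delta$ edges of nonzero weight, and let $D=\dim\M=\lfloor n\Delta/2\rfloor$. If a continuous $S_n$-invariant $f:\M\to\RR^m$ separates orbits outside a semi-algebraic set $\N$ with $\dim\N<D$, then
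$$m+\dim\N\ge2D-O(\sqrt n\log^2n).$$
\end{proposition}
\begin{proof}
We may assume that $n$ is large. Let $q=2^k$ be the largest power of two which is at most $\sqrt n/\log^2n$, and let $\lambda$ be the largest even number which is at most $n/q$. Take a connected simple $\Delta$-regular graph on $\lambda$ vertices. Its fundamental group is free of rank $\lambda\Delta/2-\lambda+1\ge k$, so it has a connected $q$-sheeted cover with deck group $H=(\ZZ/2)^k$. Give the base edges different positive weights and lift the weights to the cover. After adding fewer than $2q$ isolated vertices, we obtain a graph $X\in\M$. Let $V$ be the space of weights supported on the edges of $X$.

A permutation which fixes $X$ preserves the fiber over each base edge. It also preserves the fiber over each base vertex, since a base vertex is determined by the edges that meet it. So it acts on the cover as a deck transformation, and the image of the stabilizer in $O(V)$ is $H$.

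The representation $V$ consists of $\lambda\Delta/2=\Theta(\sqrt n\log^2n)$ copies of the regular representation. It is balanced, $\dim V^H=\lambda\Delta/2$, and $\dim V\ge D-q\Delta$. Also $qk^2L=O(\sqrt n\log n)$. If $\dim\N<\dim V$, the claim follows from Corollary~\ref{cor:local}.

If $\dim\N\ge\dim V$, it is enough to show that $m\ge D$. Choose a graph in $\M\setminus\overline\N$ with $D$ edges of distinct positive weights. Small changes of these weights give pairwise non-isomorphic graphs outside $\N$. So $f$ is injective on a $D$-dimensional ball, and $m\ge D$.
\end{proof}

\section{Generic separation}\label{sec:generic}
In \cite[Definition 3.1]{DG}, an invariant $f$ is generically separating with singular set $\N$ if $\N$ is a stable semi-algebraic set of dimension less than $\dim\M$, and $f$ distinguishes every point of $\M\setminus\N$ from all other orbits in $\M$. This is a stronger requirement than separation on $\M\setminus\N$, so our lower bounds apply to it. The matching upper bound holds in this stronger sense. It is implicit in the proof of \cite[Theorem 3.3]{DG}, which states the case $m=D+1$.

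\begin{proposition}\label{prop:upper}
Let a finite group $G$ act orthogonally on $\RR^N$, and let $\M\subseteq\RR^N$ be a stable semi-algebraic set of dimension $D$. Set $p(X,W)=\prod_{g\in G}\|gX-W\|^2$, and let $D<m\le2D+1$. For almost every $W_1,\ldots,W_m\in\RR^N$, the invariants $p(\cdot,W_i)$ are generically separating on $\M$, with a singular set of dimension at most $2D-m$.
\end{proposition}
\begin{proof}
If $X$ and $Y$ lie in different orbits, the polynomial $W\mapsto p(X,W)-p(Y,W)$ is nonzero at $W=X$. Its zero set thus has dimension at most $N-1$. Consider the tuples $(X,Y,W_1,\ldots,W_m)$ with $X,Y\in\M$ in different orbits and $p(X,W_i)=p(Y,W_i)$ for all $i$. They form a semi-algebraic set of dimension at most $2D+m(N-1)$. Its fiber over almost every $(W_1,\ldots,W_m)$ has dimension at most $2D-m$. The projection of this fiber to the coordinate $X$ is the required singular set.
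\end{proof}

Together with Theorem~\ref{thm:graphs}, this answers our second question.

\begin{cor}
Let $D=n(n-1)/2$ and $D<m\le2D+1$. The least dimension of a singular set of $m$ continuous, generically separating invariants on $\Mw$ lies between $2D-m-120\,n\log^2n$ and $2D-m$.
\end{cor}

\section{Conclusion and future work}
For weighted graphs, no continuous construction improves on the $2D+1$ random invariants of \cite{DG} by more than a lower order term. The saving offered by generic separation is also as small as their dimension count suggests. Up to the same error, every invariant that is dropped adds one dimension to the singular set.

Two questions remain. The first is the size of the lower order term. We have shown that at most $O(n\log^2n)$ invariants can be saved, but we do not know whether a saving of order $n$ is possible. The second concerns small graphs. We made no attempt to optimize constants, and Theorem~\ref{thm:graphs} exceeds the trivial bound $D$ only for graphs with tens of thousands of vertices. For a given moderate $n$, the valuations in Step 4 of our proof can be computed exactly, which should lead to better numerical bounds.

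\appendix
\section{Appendix: Additional proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
The endomorphism $[2]$ multiplies the invariant differential of $F$ by $2$. Hence $[2]'(T)$ is $2$ times a unit, and $\Phi$ has $2^r$ distinct roots in an algebraic closure $\Omega$ of the fraction field of $E^0$. The local ring $R$ is finite and free over $E^0$, so it embeds in $R\otimes\Omega$, which is a product of copies of $\Omega$. Thus an element of $R$ is zero if it is killed by every $E^0$-algebra homomorphism $\phi:R\to\Omega$. These homomorphisms correspond to arbitrary choices of roots $\phi(x_1),\ldots,\phi(x_r)$ of $\Phi$.

Every character is its own inverse. Therefore each $x_\chi$ is a root of $\Phi$, and $x_\chi-x_\psi$ is a unit multiple of $x_{\chi\psi}$. If $\phi(\delta)\ne0$, then the $\phi(x_\chi)$ are $2^r$ distinct roots of $\Phi$, and so $\phi(\mathfrak j)=0$. This proves that $\delta\mathfrak j=0$.

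There is a homomorphism with $\phi(\delta)\ne0$. To construct it, choose the roots $\phi(x_i)$ one at a time, avoiding the $2^{i-1}$ values $\phi(x_\psi)$ with $\psi$ in the group generated by $\chi_1,\ldots,\chi_{i-1}$. This $\phi$ factors through $A$. So $E^0\to A$ is injective as well as finite, and $\dim A=\dim E^0=r$.

In $A/(x_1,\ldots,x_r)$ all the $x_\chi$ vanish, so $\Phi(T)=T^{2^r}$ there, and the maximal ideal of $E^0$ maps to zero. It follows that $\mathfrak m=(x_1,\ldots,x_r)$, with residue field $\FF_2$. Hence $A$ is regular, and $\gr A$ is the polynomial ring on the $\xi_i$. The formula for $\ini(x_\chi)$ follows from $F(x,y)\equiv x+y$ modulo $xy$. Finally, over $A$ the series $[2](T)$ is a unit times $T\prod_{\chi\ne1}(T-x_\chi)$. Comparing the coefficients of $T$ shows that $2$ is a unit times $\delta$, which has order $2^r-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:BU}]
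Write $e_i=e(V_i)$ and $Y=\prod_iS(V_i)$. The equivariant mapping gives a nowhere zero section of the bundle with fiber $U$ over $E\Gamma\times_\Gamma Y$. So $e(U)$ lies in
$$\mathfrak k=\ker\big(R\to E^0(E\Gamma\times_\Gamma Y)\big).$$
It suffices to show that $\delta^{r-1}\mathfrak k\subseteq(e_1,\ldots,e_r)$ in $R$.

Let $H_j(e;-)$ denote Koszul homology with respect to $e_1,\ldots,e_r$. For $j\ge1$ we have an exact sequence
$$H_j(e;\mathfrak j)\to H_j(e;R)\to H_j(e;A)=0,$$
where the last group vanishes because the sequence is regular in $A$. Since $\delta\mathfrak j=0$, it follows that $\delta$ annihilates $H_j(e;R)$ for all $j\ge1$.

Let $S^{V_i}$ be the one-point compactification of $V_i$, and let $C_i$ be the mapping cone of the inclusion $S^0\to S^{V_i}$. The cofiber sequence $S(V_i)_+\to S^0\to S^{V_i}$ shows that $C_i$ is equivariantly homotopy equivalent to the suspension of $S(V_i)_+$. Under this equivalence, the collapse $C_i\to C_i/S^{V_i}=S^1$ is, up to sign, the suspension of $S(V_i)_+\to S^0$. Therefore $Z=C_1\wedge\cdots\wedge C_r$ is a model for the $r$-fold suspension of $Y_+$.

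Filter $Z$ by the subspaces $Z_p$ of points with at most $p$ coordinates outside the corresponding $S^{V_i}$. Then
$$Z_p/Z_{p-1}=\bigvee_{|I|=p}S^p\wedge S^{\oplus_{i\notin I}V_i},\qquad0\le p\le r.$$
Apply the reduced theory $\widetilde E^*(E\Gamma_+\wedge_\Gamma-)$. We obtain a spectral sequence of $R$-modules with $r+1$ columns. By the Thom isomorphism, each wedge summand contributes a free $E^*(B\Gamma)$-module of rank one. The component of the first differential from $I$ to $I\cup\{i\}$ is induced by $S^0\to S^{V_i}$, and so is multiplication by $\pm e_i$. Thus, up to periodicity, the first page is the Koszul complex of $e_1,\ldots,e_r$ over $R$, with column $p$ in homological degree $r-p$.

The edge homomorphism from column $r$ is induced by $Z\to Z/Z_{r-1}=S^r$. It is the restriction map whose kernel is $\mathfrak k$. So $\mathfrak k$ is filtered by the images of the $r$ differentials that enter this column. The image of the first is $(e_1,\ldots,e_r)$. For $2\le j\le r$, the $j$-th differential starts from a subquotient of $H_j(e;R)$, and so its image is annihilated by $\delta$. Hence $\delta^{r-1}$ annihilates $\mathfrak k/(e_1,\ldots,e_r)$.
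\end{proof}

\end{document}
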